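# Generic Two-Input Control-Affine Systems with Four or More States Are Not Flat, with an Application to Vessel Guidance in Currents

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Tracking designs for underactuated vessels often begin with a transformation intended to bring a two-input model into strict-feedback or linear form. This paper asks whether such a transformation must exist when it may involve any number of time derivatives. Smooth two-input control-affine systems whose input fields satisfy a generic bracket condition are considered. With three states, they are known to be flat. With four or more states, it is proved that a residual set of drifts gives systems that are neither flat nor linearizable by regular dynamic feedback, even locally. The main case is that of four states, which was left open by Pomet and by Avanessoff and Pomet. There, flatness is shown to force an algebraic differential equation on one component of the drift, and Euler's gamma function yields an explicit non-flat system. As an application, a vessel model with quasi-steady sway and cross-flow drag is shown to be flat in still water and non-flat in a generic smooth steady current. Four-state systems with polynomial coefficients are not decided by this test.

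## I. INTRODUCTION

An underactuated vessel has two inputs with which to govern its planar motion, and controller design usually starts from a change of variables that simplifies the model. In [1], [2], two polar coordinate transformations (PCTs) lead to a model with four error variables and two inputs. That model can fail to be of strict-feedback form, and the reference is modified to work around the failure. In [3], a velocity-dependent point of the vessel is shown to move as a unicycle. It is natural to ask whether a good enough transformation always removes such structural difficulties from a two-input model.

A strict-feedback system with invertible gains is differentially flat [4]: its state and input are functions of a suitable output and finitely many derivatives of that output. Non-flatness therefore rules out every exact transformation to strict-feedback form. An unsuccessful search for a flat output proves nothing, however. Indeed, a vessel model long regarded as non-flat was recently found to be flat [5].

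The relevant results on flatness fall into two categories. Those in the first hold for any number of derivatives. Controllable control-affine systems with one more state than inputs are flat at generic points [6], and flat two-input driftless systems have been characterized [7]. The ruled manifold criterion [8], [9] shows that generic systems that are nonlinear in the input are not flat, but every control-affine system passes it. Results in the second category restrict the flat output or the compensator. They include Pomet's classification of four-state two-input systems whose flat output depends only on the state and the input [10], and more recent tests for prescribed classes of dynamic extensions [11], [12].

The closest work is that of Avanessoff and Pomet [13], who studied four states and two inputs as the smallest unresolved case. They reduced the existence of a parametrization by two arbitrary functions to a system of partial differential equations for each pair of orders $k\le \ell$. For systems outside Pomet's class they excluded $k\le2$ and $k=\ell=3$, and conjectured that no orders are possible. To the author's knowledge, no four-state two-input system with generic input brackets has since been proved non-flat.

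The contributions of this paper are as follows.

- For four-state two-input control-affine systems with generic input brackets, a necessary condition for flatness is obtained with no bound on the order (Theorem 1). It yields an explicit non-flat system (Corollary 2).
- For any fixed pair of input fields with generic brackets in dimension $n\ge4$, a generic smooth drift gives a system that is nowhere flat (Theorem 2). Thus three is the largest state dimension in which two-input control-affine systems are generically flat.
- For a vessel model in the polar velocity variables of [1], with quasi-steady sway, flatness holds in every current if the yaw rate is a nonzero linear function of the surge and sway speeds. If that relation is nowhere linear, a generic smooth current destroys flatness (Theorem 3).

The analysis of the highest derivative in Sections III-A and III-B follows Hilbert [14] and [13]. The main new step is in Section III-C. A family of motions produced by the parametrization is continued along an algebraic curve, and a multiple zero on this curve constrains the drift. The use of differential transcendence to exclude a representation goes back to Hilbert and Ostrowski [15].

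Section II states the problem. Section III derives the obstruction, and Section IV proves generic non-flatness. Section V treats the examples, and Section VI concludes.

## II. PROBLEM STATEMENT

### A. Vessel Model

As in [1], write the surge and sway speeds through the water as $(u,v)=u_l(\cos\beta,\sin\beta)$, where $\beta$ is the sideslip angle. Suppose that sway is in steady state and that the forces in the sway balance are homogeneous of degree two in the velocities. Solving the balance for the yaw rate gives $r=u_l\kappa(\beta)$. With position $\mathbf p=(p_1,p_2)$, heading $\psi$ and a steady current $\mathbf c(\mathbf p)$, the model is

$$
\dot{\mathbf p}=u_l\,\mathbf e+\mathbf c(\mathbf p),\qquad \dot\psi=u_l\,\kappa(\beta),\qquad \dot\beta=u_\beta, \tag{1}
$$

where $\mathbf e=(\cos(\psi+\beta),\sin(\psi+\beta))$. The inputs are $u_l$ and $u_\beta$, and $\beta$ ranges over an open interval on which $\kappa$ is smooth.

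*Remark 1.* Let $m_{11}>0$ be the surge inertia, $\chi_0$ a lift coefficient and $\chi_2$ a cross-flow drag coefficient. For $0<\beta<\pi/2$, the balance $m_{11}ur+\chi_0uv+\chi_2|v|v=0$ gives

$$
\kappa=-\frac{\chi_0\sin\beta+\chi_2\sin\beta\tan\beta}{m_{11}},\qquad \kappa_{\beta\beta}+\kappa=-\frac{2\chi_2}{m_{11}\cos^3\beta}.
$$

Hence $\kappa_{\beta\beta}+\kappa\neq0$ whenever cross-flow drag is present. Sway transients, which are retained in the six-state model of [1], are not included in (1).

### B. Two Normal Forms

Model (1) is an instance of

$$
\dot X=f(X)+u_1g_1(X)+u_2g_2(X),\qquad X\in\Omega\subset\mathbb R^n, \tag{2}
$$

where $\Omega$ is open, $n\ge3$, and all fields are smooth. In connection with (2), $u$ denotes $(u_1,u_2)$. Put $g_3=[g_2,g_1]$.

*Assumption 1.* On a dense open subset of $\Omega$, the fields $g_1,g_2,g_3$ are independent, and together with $[g_1,g_3]$ and $[g_2,g_3]$ they span a space of dimension $\min\{n,5\}$.

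This holds for a generic pair $g_1,g_2$. On the subset in question, choose local coordinates $(x,\mathbf y,w)$ with $g_2=\partial_w$ and $g_1x\ne0$. Taking $\dot x$ and $\dot w$ as inputs turns (2) into

$$
\dot{\mathbf y}=G(x,\mathbf y,w)\,\dot x+F(x,\mathbf y,w),\qquad \mathbf y\in\mathbb R^{n-2},\quad G_w\ne0. \tag{3}
$$

For $n=4$, Engel's theorem [16, Ch. II] gives local coordinates in which $\operatorname{span}(g_1,g_2)$ is the common kernel of $dy-z\,dx$ and $dz-w\,dx$. Then (2) becomes

$$
\dot y=z\dot x+\gamma(x,y,z,w),\qquad \dot z=w\dot x+\delta(x,y,z,w). \tag{4}
$$

This has the form (3) with $G=(z,w)$ and $F=(\gamma,\delta)$. In both constructions the coordinates do not depend on $f$.

### C. Problem Formulation

Let $\zeta$ be a vector of finitely many arbitrary functions of time. A *differential function* is a smooth function of $t,\zeta,\dot\zeta,\dots,\zeta^{(k)}$, for some $k$, on an open set of these variables. The least such $k$ is its order. A dot denotes the total time derivative.

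*Definition 1.* A *parametrization* of (2) is a pair $(X,u)$ of differential functions that satisfies (2) identically and is such that, for every $J$, the map $(X,u,\dot u,\dots,u^{(J)})$ is a submersion on a dense set.

A flat output provides a parametrization in which $\zeta$ is that output. A dynamic feedback is called *regular* if it leaves $X,u,\dot u,\dots$ functionally independent. If such a feedback makes the closed loop locally equivalent to a controllable linear system, the Brunovský outputs also provide a parametrization. The goal is therefore to exclude parametrizations. No restriction is placed on their order, on the dimension of $\zeta$, or on how small their domain is.

## III. AN OBSTRUCTION VALID AT ALL ORDERS

A parametrization is assumed to be given throughout this section. Its restriction to an open subset is again a parametrization, so the domain may be shrunk finitely many times. In particular, any given function may be assumed to vanish either identically or nowhere.

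### A. The Curve Traced by the Highest Derivative

*Lemma 1.* There is no open set on which, for some finite vector $q$ of differential functions and one scalar differential function $s$, both $X$ and $\dot q$ are smooth functions of $(q,s)$.

*Proof.* The input is a function of $(X,\dot X)$. Hence $(X,u,\dots,u^{(J)})$ would be a function of $(q,s,\dots,s^{(J+1)})$. Its rank would be at most $\dim q+J+2$, which is less than $n+2J+2$ for large $J$. ∎

Shrink the domain so that $X$ takes values in a chart (3) and has the same order $k$ on every open subset. Substituting $\dot\zeta$ for $\zeta$ if necessary, assume $k\ge1$. Write

$$
Z=\zeta^{(k)},\qquad \sigma=(t,\zeta,\dots,\zeta^{(k-1)}),
$$

and let $d_Z$ be the differential with respect to $Z$. By Lemma 1, $X$ is not a function of $t$ alone, so we may assume $d_ZX\ne0$. The time derivative of any function of $\sigma$ is affine in $Z$.

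The coefficient of $\zeta^{(k+1)}$ in (3) gives $d_Z\mathbf y=G\,d_Zx$. Exterior differentiation in $Z$ gives $G_w\,d_Zw\wedge d_Zx=0$. Thus $d_ZX$ has rank one. For fixed $\sigma$, the state moves along a curve tangent to $\operatorname{span}(g_1,g_2)$.

Suppose that $d_Zx\ne0$. Use $x$ as one of the coordinates replacing $Z$, and take the domain to be a box. Then

$$
\mathbf y=\mathbf P(x,\sigma),\qquad w=W(x,\sigma).
$$

Denote the first argument of $\mathbf P$ and $W$ by $\theta$, and differentiation in $\theta$ by a prime. Every pair $(\theta,\sigma)$ under consideration equals $(x,\sigma)$ for some $Z$. Functions of the state will be evaluated along the curve $(\theta,\mathbf P,W)$, so that $\mathbf P'=G$.

Let $\mathbf L$ be the time derivative of $\mathbf P(\theta,\sigma)$ at fixed $\theta$. It is affine in $Z$, so $d_Z\mathbf L$ depends only on $(\theta,\sigma)$. Equation (3) and its $Z$-differential read

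$$
\mathbf L=F,\qquad d_Z\mathbf L=(F'-\mathbf L')\,d_Zx\qquad\text{at }\theta=x. \tag{5}
$$

*Lemma 2.* Suppose that $F'\ne\mathbf L'$ at $\theta=x$. Then on no open set does $\mathbf L$ have the form $\mathbf L_0+s\boldsymbol\phi$, where $s$ is a scalar differential function and the smooth functions $\mathbf L_0(\theta,\sigma)$ and $\boldsymbol\phi(\theta,\sigma)$ depend on $\sigma$ only through the curve $\mathbf P(\cdot,\sigma)$.

*Proof.* Consider all functions $\sigma\mapsto P_i(\theta,\sigma)$, as $i$ and $\theta$ vary. Choose among them a vector $q$ of maximal length whose differentials are independent at some point. Near that point, $\mathbf P$ depends only on $(\theta,q)$. The same then holds for $\mathbf L_0$ and $\boldsymbol\phi$, and for $W$ because $\mathbf P'=G$ and $G_w\ne0$.

The entries of $\dot q$ are values of components of $\mathbf L$, so they are functions of $(q,s)$. The implicit function theorem, applied to a component of $\mathbf L=F$, gives $x$ as a function of $(q,s)$. This contradicts Lemma 1. ∎

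### B. Four States: A One-Parameter Family of Motions

For (4), we have $\mathbf P=(P,P')$, $W=P''$ and $\mathbf L=(L,L')$, with scalar $P$ and $L$. Along any curve $(\theta,P,P',P'')$, define

$$
\gamma_j=(\partial_w^{\,j}\gamma)(\theta,P,P',P''),\qquad \delta_0=\delta(\theta,P,P',P''),\qquad E=\gamma_0'-\delta_0. \tag{6}
$$

Until Theorem 1, assume that

$$
\gamma_w\ne0,\qquad 3\gamma_{ww}^2-2\gamma_w\gamma_{www}\ne0. \tag{7}
$$

The next lemma is the analogue, for smooth data and any dimension of $\zeta$, of the reduction in [13].

*Lemma 3.* After shrinking the domain, $d_Zx\ne0$ and $E\ne0$. Moreover, for a fixed $\theta_0$ there is a function $\phi(\theta,\sigma)>0$ such that $d_ZL=\phi\,d_ZL(\theta_0)$ and, for all $\theta$,

$$
\phi\,(L'-\delta_0)=\phi'\,(L-\gamma_0). \tag{8}
$$

*Proof.* Suppose first that $d_Zx\equiv0$. Then $x,y,z$ are functions of $\sigma$, and $d_Zw\ne0$. The functions $\dot x$, $\dot z$ and $\gamma=\dot y-z\dot x$ are affine in $Z$. On a line in $Z$-space along which $w$ varies, we therefore have $\dot x=a_1+a_2\gamma$ and $\dot z=a_3+a_4\gamma$, with constants $a_i$. By (4),

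$$
\delta=a_3+a_4\gamma-a_1w-a_2w\gamma
$$

identically in $w$. The Wronskian of $1,w,\gamma,w\gamma$ is the second expression in (7). Hence the $a_i$ are smooth functions of $X$, and so are $\dot x,\dot y,\dot z$. This contradicts Lemma 1 with $q=(x,y,z)$ and $s=w$.

Thus $d_Zx\ne0$, and (5) gives $d_ZL=E\,d_Zx$ at $\theta=x$. Suppose that $E\equiv0$. Then $L$ is independent of $Z$, and (5) gives $L=\gamma_0$ for all $\theta$. Since $\gamma_w\ne0$, the equation $E=0$ is a third-order ordinary differential equation for $P$. So $P$ is determined by $q=(P,P',P'')(\theta_0)$, and $\dot q$ is a function of $q$. This contradicts Lemma 1 with $s=x$.

Thus $E\ne0$ and $d_ZL\neq0$. By (5), $d_ZL'=\chi\,d_ZL$ for a smooth function $\chi(\theta,\sigma)$. Put $\phi=\exp\int_{\theta_0}^{\theta}\chi$. Then $d_ZL=\phi\,d_ZL(\theta_0)$, and $\phi L'-\phi'L$ is independent of $Z$. Evaluating it at a value of $Z$ for which $x=\theta$ gives (8). ∎

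*Lemma 4.* After further shrinking, $P=P(\theta,q)$ for a submersion $q(\sigma)\in\mathbb R^N$, and the entries of

$$
Q=(P_{q_1},\dots,P_{q_N})
$$

have nowhere vanishing Wronskian in $\theta$. Moreover, there are smooth $\mathbb R^N$-valued functions $A(q,m)$ and $Y(q,m)$ of $q$ and one more independent variable $m$, with $Y_1=1$ and $Y_{i_0}=m$ for some $i_0$, such that

$$
(Y\cdot Q)(A\cdot Q'-\delta_0)=(Y\cdot Q')(A\cdot Q-\gamma_0) \tag{9}
$$

identically in $(\theta,q,m)$.

*Proof.* Let $N$ be the largest integer for which $d_\sigma P,\dots,d_\sigma P^{(N-1)}$ are independent at some point. Here $N\ge1$ because $d_ZL\ne0$. Shrink to a box about that point, and take $\theta_0$ in it. On this box, $d_\sigma P$ solves a scalar linear differential equation of order $N$ in $\theta$. It therefore stays in the span of the differentials of $q_i=P^{(i-1)}(\theta_0,\sigma)$, $1\le i\le N$. This proves the first assertion.

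We have $L=\dot q\cdot Q$ and $\dot q_i=L^{(i-1)}(\theta_0)$. Applying $d_Z$ gives $\phi=Y\cdot Q$, where $Y_i=\phi^{(i-1)}(\theta_0,\sigma)$. In particular, $Y_1=1$.

If $Y$ were a function of $q$, then (8) would be a first-order linear equation for $L$ whose coefficients are determined by the curve. Its solution would be $L=L_0(\theta,q)+s\phi(\theta,q)$ with $s=L(\theta_0)$, contrary to Lemma 2. Hence, for some entry $m=Y_{i_0}$, the map $(q,m)$ is a submersion near some point. Restrict $Y$ and $A=\dot q$ to a local section of this map. Then (8) becomes (9). ∎

### C. Algebraic Continuation

Equation (9) is polynomial in $(A,Y)$. Its family of solutions can therefore be continued to values of $m$ that the parametrization never takes, including complex ones. We continue it to a zero of $Y\cdot Q$.

Fix a point $(\theta_*,q_*,m_*)$ of the domain, and replace all functions by their Taylor series there. Let $\mathbb K_0$ and $\mathbb K$ be the fraction fields of $\mathbb R[[q-q_*]]$ and $\mathbb R[[\theta-\theta_*,q-q_*]]$. Let $\overline{\mathbb K}_0\subset\overline{\mathbb K}$ be their algebraic closures. The partial derivatives extend uniquely to commuting derivations of $\overline{\mathbb K}$. They preserve $\overline{\mathbb K}_0$, on which $\partial_\theta$ vanishes.

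Write (9) as $\sum_\alpha a_\alpha R_\alpha(A,Y)=0$, where the $R_\alpha$ are polynomials over $\mathbb K_0$ and the finitely many series $a_\alpha(\theta,q)$ are linearly independent over $\mathbb K_0$. Comparing powers of $\theta-\theta_*$ shows that the series of Lemma 4 satisfy

$$
R_\alpha(A,Y)=0\ \text{ for all }\alpha,\qquad Y_1=1,\qquad Y_{i_0}=m. \tag{10}
$$

Conversely, any solution of (10) in a $\mathbb K$-algebra satisfies (9).

*Lemma 5.* There are an element $m\in\overline{\mathbb K}$ transcendental over $\overline{\mathbb K}_0$, a finite extension $\mathcal F\subset\overline{\mathbb K}$ of $\overline{\mathbb K}_0(m)$, and a solution $A,Y\in\mathcal F^N$ of (10), such that $Y\cdot Q=0$.

*Proof.* Treat $m$ first as an indeterminate. By Lemma 4, (10) is solvable in an extension of $\mathbb K_0(m)$. By the Nullstellensatz, it is solvable in a finite extension $\mathcal F$ of $\overline{\mathbb K}_0(m)$.

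The field $\mathcal F$ is the function field of a smooth projective curve $\mathcal C$ over $\overline{\mathbb K}_0$. The morphism $[Y]:\mathcal C\to\mathbb P^{N-1}$ is nonconstant, because $Y_{i_0}/Y_1=m$. A projective curve meets every hyperplane. So some $\overline{\mathbb K}$-point of $\mathcal C$ is mapped into the hyperplane with coefficients $Q$.

The Wronskian condition makes the entries of $Q$ linearly independent over $\overline{\mathbb K}_0$. Hence this point is not defined over $\overline{\mathbb K}_0$. It therefore lies over the generic point of $\mathcal C$, that is, it is a $\overline{\mathbb K}_0$-embedding $\mathcal F\to\overline{\mathbb K}$. Identify $\mathcal F$ with its image. ∎

From now on, $m,A,Y$ are those of Lemma 5. Let $\partial_m$ be the derivation of $\mathcal F$ over $\overline{\mathbb K}_0$ with $\partial_mm=1$, and write $h_m=\partial_mh$. For $\partial\in\{\partial_\theta,\partial_{q_1},\dots,\partial_{q_N}\}$, let $\partial^\circ$ be the derivation of $\mathcal F$ that agrees with $\partial$ on $\overline{\mathbb K}_0$ and annihilates $m$. Then

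$$
\partial h=\partial^\circ h+(\partial m)\,h_m,\qquad h'=m'h_m\qquad(h\in\mathcal F). \tag{11}
$$

*Lemma 6.* We have $m'\ne0$ and $\gamma_0=A\cdot Q$. There is also a vector $B\in\mathcal F^N$ such that

$$
B\cdot Q=B_m\cdot Q=0,\qquad \lambda:=B_{mm}\cdot Q\ne0. \tag{12}
$$

*Proof.* Put $Y^{[j]}=\partial_m^{\,j}Y$. If $m'=0$, or if all $Y^{[j]}\cdot Q$ vanish, then repeated differentiation in $\theta$ gives $Y\cdot Q^{(i)}=0$ for all $i$. This contradicts the Wronskian condition. So $m'\neq0$, and there is a least $\nu\ge1$ with $\lambda=Y^{[\nu]}\cdot Q\ne0$. By (11),

$$
Y^{[j]}\cdot Q'=-m'\,Y^{[j+1]}\cdot Q\qquad(j<\nu).
$$

The map $h\mapsto h(\epsilon)=\sum_j(\partial_m^{\,j}h)\epsilon^j/j!$ is a $\overline{\mathbb K}_0$-algebra homomorphism from $\mathcal F$ to $\overline{\mathbb K}[[\epsilon]]$. Hence $A(\epsilon)$ and $Y(\epsilon)$ annihilate every $R_\alpha$ and satisfy (9). Their expansions give

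$$
Y(\epsilon)\cdot Q=\frac{\lambda\epsilon^\nu}{\nu!}+\cdots,\qquad Y(\epsilon)\cdot Q'=-\frac{m'\lambda\epsilon^{\nu-1}}{(\nu-1)!}+\cdots .
$$

The coefficient of $\epsilon^{\nu-1}$ in (9) gives $\gamma_0=A\cdot Q$. The coefficient of $\epsilon^\nu$ then gives

$$
A\cdot Q'-\delta_0=-\nu m'A_m\cdot Q.
$$

Since $\gamma_0'=A\cdot Q'+m'A_m\cdot Q$, we obtain

$$
E=(1-\nu)\,m'A_m\cdot Q.
$$

As $E\ne0$, it follows that $\nu\ge2$. Take $B=Y^{[\nu-2]}$. ∎

*Lemma 7.* Every $\gamma_j$, $j\ge0$, belongs to the field $\mathcal E_2$ generated over $\mathcal E_1=\mathcal F(Q)$ by the second partial derivatives of $P$ in $(\theta,q)$.

*Proof.* Consider the derivation $V=\sum_iB_i\partial_{q_i}$ of $\overline{\mathbb K}$. Differentiating (12) in $\theta$ gives $B\cdot Q'=0$ and $B_m\cdot Q'=-m'\lambda$. Differentiating $B\cdot Q'=0$ gives $B\cdot Q''=m'^2\lambda$. Thus

$$
V\theta=VP=VP'=0,\qquad VP''=m'^2\lambda\ne0.
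$$

So $V$ changes only the last argument of $\gamma$, and

$$
V\gamma_j=m'^2\lambda\,\gamma_{j+1}. \tag{13}
$$

We show that $V$ preserves $\mathcal E_2$. Let $\partial$ be any of the partial derivatives. Applying it to $B_m\cdot Q=0$ gives

$$
\lambda\,\partial m=-(\partial^\circ B_m)\cdot Q-B_m\cdot\partial Q.
$$

Hence $\partial m\in\mathcal E_2$. By (11), $\partial\mathcal E_1\subset\mathcal E_2$, and so $V\mathcal E_1\subset\mathcal E_2$.

Next, apply $\partial_{q_i}$ to $B\cdot Q=0$. The term containing $\partial_{q_i}m$ vanishes by (12), and symmetry of second derivatives gives

$$
VQ_i=-(\partial_{q_i}^\circ B)\cdot Q\in\mathcal E_1.
$$

Also $VP'=0$. So $Vh\in\mathcal E_1$ for every first partial derivative $h$ of $P$. Consequently

$$
V(\partial h)=\partial(Vh)-\sum_i(\partial B_i)\,\partial_{q_i}h\in\mathcal E_2 .
$$

This proves $V\mathcal E_2\subset\mathcal E_2$. Finally, $\gamma_0=A\cdot Q$ and $m'^2\lambda$ belong to $\mathcal E_2$, so the claim follows from (13) by induction. ∎

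*Theorem 1.* Suppose that (4), with $\gamma_w\ne0$, has a parametrization. Then there are a nonempty open set $U$ of states and an integer $C$ with the following property. Through each point of $U$ passes a curve $(\theta,P,P',P'')$ with $E\ne0$, along which the Taylor series of $\gamma_0,\gamma_1,\gamma_2,\dots$ at that point generate a field of transcendence degree at most $C$ over $\mathbb R$.

*Proof.* Suppose that the second expression in (7) vanishes on an open set $U$. Then every $\gamma_j$ is a rational function of $\gamma_0,\gamma_1,\gamma_2$ there. Any curve with $E\ne0$ will do, and such curves exist because $\gamma_w\ne0$.

Otherwise (7) holds on a dense open set, to which the parametrization can be restricted. By Lemma 7, the $\gamma_j$ lie in a field of transcendence degree at most

$$
C=1+N+\tfrac12(N+1)(N+2)
$$

over $\mathbb K_0$. Any $C+1$ of them therefore satisfy a nonzero polynomial relation over $\mathbb K_0$. Since $\partial_\theta$ vanishes on $\mathbb K_0$, the Wronskian of the monomials in this relation is zero. Set $q=q_*$. Formal series in one variable with zero Wronskian are linearly dependent over $\mathbb R$, so the same monomials satisfy a nontrivial real relation.

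The point $(\theta_*,q_*)$ was arbitrary in the domain, and by Definition 1 the corresponding states contain an open set. ∎

*Remark 2.* The order of the parametrization and the dimension of $\zeta$ affect only the value of $C$. The finiteness of $C$ is all that is used below, which is why no bound on the order is needed.

## IV. GENERIC NON-FLATNESS

### A. Four States

*Lemma 8.* Take a curve as in Theorem 1, passing through the given point at $\theta=\theta_*$, and fix $R$. As $J\to\infty$, the real numbers

$$
\gamma_j^{(i)}(\theta_*),\qquad P^{(i)}(\theta_*)\qquad(j\le R,\ i\le J) \tag{14}
$$

have transcendence degree at most $(C+1)J+O(1)$ over $\mathbb Q$.

*Proof.* The series $\gamma_0,\dots,\gamma_R$ are algebraic over $\mathbb F(h)$, where $\mathbb F\subset\mathbb R$ is a finitely generated field and $h$ consists of at most $C$ of these series. Their derivatives up to order $J$ are then algebraic over $\mathbb F(h,h',\dots,h^{(J)})$. The series $P,\dots,P^{(J)}$ add at most $J+1$ to the transcendence degree. Polynomial relations over $\mathbb Q$ persist under evaluation at $\theta_*$. ∎

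*Corollary 1.* If (4) has a parametrization, then on some nonempty open set $\gamma$ satisfies a nontrivial polynomial partial differential equation with integer coefficients.

*Proof.* If $\gamma_w$ vanishes on an open set, there is nothing to prove. Otherwise Theorem 1 applies on the dense set where $\gamma_w\ne0$.

Suppose that the partial derivatives of $\gamma$ at some point of $U$ are algebraically independent over $\mathbb Q$. Take $R=C+1$. Let $\mathbb F_1$ be the field generated by all these derivatives except $\partial_x^i\partial_w^j\gamma$ with $i\geq 0$ and $j\le R$. By the chain rule, $\gamma_j^{(i)}$ equals $\partial_x^i\partial_w^j\gamma$ plus a polynomial in $P',\dots,P^{(i+2)}$ and in derivatives of $\gamma$ having fewer than $i$ differentiations in $x$.

By induction on $i$, the $(R+1)(J+1)$ numbers $\partial_x^i\partial_w^j\gamma$ with $i\le J$ and $j\le R$ lie in the field generated over $\mathbb F_1$ by (14), taken up to order $J+2$. They are algebraically independent over $\mathbb F_1$, so Lemma 8 gives

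$$
(C+2)(J+1)\le(C+1)J+O(1). \tag{15}
$$

This fails for large $J$.

Hence each point of $U$ is a zero of one of countably many nonzero integer differential polynomials in $\gamma$. By Baire's theorem, one of them vanishes on an open set. ∎

### B. Five or More States

For $n\ge5$, algebraic continuation is not needed. Along a curve $(\theta,\mathbf P,W)$ in a chart (3), put

$$
\nabla=\partial_\theta-G_{\mathbf y},\qquad b=G_w,\qquad \Pi=\operatorname{span}(b,\nabla b).
$$

Then $\nabla b=b_1+W'b_2$, where $b_1=G_{wx}+G_{w\mathbf y}G-G_{\mathbf y}G_w$ and $b_2=G_{ww}$. Assumption 1 says that $b,b_1,b_2$ are independent.

*Proposition 1.* Let $n\ge5$, and consider a parametrization with $d_Zx\ne0$. After shrinking the domain, one of the following holds identically:

(i) $\nabla F\in\mathbb R b$;

(ii) $\nabla F$, $\nabla^2F$ and $\nabla^2b$ belong to $\Pi$.

*Proof.* Let $\mu$ be the time derivative of $W$ at fixed $\theta$. Differentiating $\mathbf P'=G$ in time gives $\nabla\mathbf L=\mu b$. So (5) becomes

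$$
d_Z\mathbf L=(\nabla F-\bar\mu b)\,\xi, \tag{16}
$$

where $\xi=d_Zx$ and $\bar\mu$ is the value of $\mu$ at $\theta=x$.

Assume $\nabla F\notin\mathbb Rb$. Then (16) shows that $\xi$ and $\bar\mu$ are smooth functions of $(\theta,\sigma)$. Since $\nabla d_Z\mathbf L=b\,d_Z\mu$, we obtain

$$
(\nabla^2F-\bar\mu\nabla b)\,\xi+(\nabla F)\,\xi'\equiv0\pmod b. \tag{17}
$$

Suppose that $\nabla F\notin\Pi$. By (17), $\nabla^2F\equiv\alpha_1\nabla F+\alpha_2\nabla b$ modulo $b$, with coefficients determined by the curve, and $\bar\mu=\alpha_2$, $\xi'=-\alpha_1\xi$. Put

$$
\rho=\exp\Big(-\int_{\theta_0}^\theta \alpha_1\Big),\qquad S=\int_{\theta_0}^\theta\rho^{-1},\qquad \boldsymbol\phi=\rho\,(\nabla F-\alpha_2b),\qquad s=S(x,\sigma).
$$

Then $d_Zs=\xi(\theta_0)$ and $d_Z\mathbf L=\boldsymbol\phi\,d_Zs$. So $\mathbf L-s\boldsymbol\phi$ is independent of $Z$, and by (5) it equals $F-S\boldsymbol\phi$. This contradicts Lemma 2.

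Therefore $\nabla F\equiv\alpha\nabla b$ modulo $b$, with $\alpha\ne0$. Equation (17) gives $\nabla^2F\in\Pi$, and differentiating the congruence gives $\nabla^2b\in\Pi$. ∎

Spaces of smooth maps carry the topology of uniform convergence of each derivative on compact sets. A subset is *residual* if it contains a countable intersection of dense open sets. Such a subset is dense.

*Theorem 2.* Fix $g_1,g_2$ satisfying Assumption 1. If $n=3$, then for every $f$ system (2) is flat on a dense open set of pairs $(X,u)$. If $n\ge4$, then for a residual set of $f\in C^\infty(\Omega,\mathbb R^n)$ it has no parametrization. For these drifts it is nowhere flat and nowhere linearizable by regular dynamic feedback.

*Proof.* The case $n=3$ is known [6]. In Darboux coordinates the system is $\dot y=z\dot x+\gamma(x,y,z)$, and $(x,y)$ is a flat output wherever $\dot x+\gamma_z\ne0$.

Let $n\ge4$. Cover the dense open set of Assumption 1 by countably many charts, using (4) if $n=4$. If $n\ge5$, use two covers by charts (3), one for each ordering of $g_1,g_2$. At each rational point of each chart, let $\mathbb F_0$ be the countable field generated by the Taylor coefficients of $G$. Require the Taylor coefficients of $F$ there to be algebraically independent over $\mathbb F_0$. The map from $f$ to any finite jet of $F$ at a point is continuous, linear and onto. These requirements are thus countably many dense open conditions on $f$.

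Suppose that such an $f$ admits a parametrization. If $n=4$, Corollary 1 gives a contradiction at a rational point.

Let $n\ge5$. The curve traced by $Z$ is not tangent to both $g_1$ and $g_2$, so $d_Zx\ne0$ in one of the charts. The image of the parametrization has interior. Hence (i) or (ii) of Proposition 1 holds at a rational point.

In case (i), the $n-2\ge3$ components of $F_x$ are polynomials over $\mathbb F_0$ in the other Taylor coefficients of $F$, the number $W'$, and one proportionality factor. This contradicts their algebraic independence.

In case (ii), $\nabla^2b$ equals $W''b_2$ plus a polynomial in $W'$ over $\mathbb F_0$. Since $b_2\notin\Pi$, it follows that $W''\in\mathbb F_0(W')$. Choose a nonzero covector $\ell$ over $\mathbb F_0(W')$ that annihilates $\Pi$. The equations $\ell\nabla F=\ell\nabla^2F=0$ express one component of $F_x$ and the same component of $F_{xx}$ rationally in $W'$ and the remaining Taylor coefficients. Adjoining the single number $W'$ cannot raise a transcendence degree by two, which is again a contradiction. ∎

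*Remark 3.* The proof excludes only countably many algebraic hypersurfaces of jets. The conclusion therefore holds almost surely for any random smooth drift whose finite jets at each point have a probability density.

## V. EXAMPLES

### A. An Explicit Non-Flat System

*Corollary 2.* Let $\Gamma$ be Euler's gamma function. On $w>0$, the system

$$
\dot x=u_1,\qquad \dot y=zu_1+\Gamma(w),\qquad \dot z=wu_1,\qquad \dot w=u_2 \tag{18}
$$

has no parametrization.

*Proof.* Suppose that it has one, and apply Theorem 1 on the dense set where $\Gamma_w\ne0$. Here $E=\Gamma_w(P'')P'''$. So $E\ne0$ makes $w=P''$ a coordinate along the curve. Then $\Gamma$ and its first $C$ derivatives are algebraically dependent over $\mathbb R$. This contradicts Hölder's theorem [17], by which $\Gamma$ satisfies no nontrivial polynomial ordinary differential equation. ∎

Without the term $\Gamma(w)$, (18) is the chained form, which has the flat output $(x,y)$.

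### B. A Vessel in a Current

*Theorem 3.* Consider the vessel model (1) with a smooth current.

(a) If $\kappa_{\beta\beta}+\kappa\equiv0$ and $\kappa\not\equiv0$, then for every current it is flat on a dense open set of states and inputs.

(b) If $\kappa_{\beta\beta}+\kappa\ne0$ on a dense set, then it is flat on such a set when $\mathbf c=0$. For a residual set of $\mathbf c\in C^\infty(\mathbb R^2,\mathbb R^2)$, however, it has no parametrization.

*Proof.* (a) Here $r=\alpha_1u+\alpha_2v$ with constants $(\alpha_1,\alpha_2)\ne0$. With the surge and sway speeds as inputs, $(\mathbf p,\psi)$ obeys a three-state control-affine system. Modulo its input fields, their bracket is $(\alpha_1^2+\alpha_2^2)\partial_\psi$ up to sign. So Theorem 2 applies with $n=3$. The variables $(u_l,\beta)$ are recovered locally wherever $u_l\ne0$.

(b) Work on the dense open set where $\kappa$ and $\kappa_{\beta\beta}+\kappa$ are nonzero. With $\mathbf e^\perp=\partial_\beta\mathbf e$, the fields are

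$$
g_1=\mathbf e\cdot\partial_{\mathbf p}+\kappa\partial_\psi,\qquad g_2=\partial_\beta,\qquad g_3=\mathbf e^\perp\cdot\partial_{\mathbf p}+\kappa_\beta\partial_\psi .
$$

Modulo these fields,

$$
[g_1,g_3]\equiv(\kappa^2+\kappa_\beta^2)\partial_\psi,\qquad [g_2,g_3]\equiv(\kappa_{\beta\beta}+\kappa)\partial_\psi .
$$

Thus Assumption 1 holds, and the set is covered by countably many charts (4) that do not depend on $\mathbf c$. If $\mathbf c=0$, then $\gamma=\delta=0$, and $(x,y)$ is a flat output wherever $\dot x\ne0$.

*Choice of the residual set.* In such a chart, $\partial_w$ spans the unique input direction whose bracket with $g_3$ stays in $\operatorname{span}(g_1,g_2,g_3)$. It is therefore parallel to

$$
(\kappa_{\beta\beta}+\kappa)\,g_1-(\kappa^2+\kappa_\beta^2)\,g_2,
$$

so $\partial_w\mathbf p\ne0$. The form $dy-z\,dx$ is a nonzero multiple of $d\psi-(\kappa\mathbf e+\kappa_\beta\mathbf e^\perp)\cdot d\mathbf p$. Hence

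$$
\gamma=\omega_1c_1(\mathbf p)+\omega_2c_2(\mathbf p), \tag{19}
$$

where the smooth functions $(\omega_1,\omega_2)\ne0$ do not depend on $\mathbf c$.

At each rational point of each chart, let $\mathbb F_0$ be generated by the Taylor coefficients of $\omega_1$, $\omega_2$ and $\mathbf p$. Require the Taylor coefficients of $\mathbf c$ at the corresponding position to be algebraically independent over $\mathbb F_0$. This defines a residual set of currents. For these currents $\gamma_w\ne0$ at all rational points, because $\partial_w\mathbf p\ne0$.

Suppose that such a current admits a parametrization. Theorem 1 then gives a curve with $E\ne0$ through a rational point.

*Geometry of the curve.* A direct computation in (4) gives $E=(dy-z\,dx)([T,f])$, where $T$ is any combination of $g_1,g_2$ extending the tangent of the curve. This expression depends only on the value of $T$ at the point. Since $[g_2,f]=0$ and $E\neq0$, the curve is not tangent to $g_2$. Its track in the $\mathbf p$-plane is therefore regular. After exchanging $p_1$ and $p_2$ if necessary, write the track as $p_2=h(p_1)$.

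A curve with tangent $g_1+\alpha g_2$ has a track with unit tangent $\mathbf e$ and curvature $\kappa+\alpha$. The given curve is not tangent to the $w$-lines. Hence the track of each $w$-line that crosses it is tangent to the graph of $h$ and has a different curvature. On the surface $(\theta,P,P',P''+\epsilon)$, it follows that

$$
p_2-h(p_1)=\epsilon^2H(\theta,\epsilon),\qquad H(\theta,0)\ne0. \tag{20}
$$

*Counting.* Let $c_*$ be a component of $\mathbf c$ whose coefficient in (19) is nonzero at the point. Put $a_l(p_1)=\partial_{p_2}^{\,l}c_*(p_1,h(p_1))$. As a formal series,

$$
c_*=\sum_{l\ge0}a_l(p_1)\,\frac{(p_2-h(p_1))^l}{l!}.
$$

Insert (20), and compare the coefficients of $\epsilon^{2l}$ in (19). Then $\gamma_{2l}$ is a nonvanishing multiple of $a_l$, plus terms in which the current enters only through its other component and through finitely many derivatives of $a_0,\dots,a_{l-1}$.

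Take $R=C+1$. By induction on $l$, there is a number $d$ independent of $J$ with the following property. The derivatives of $a_0,\dots,a_R$ up to order $J$ at the point, and those of $h$, lie in the field generated by $\mathbb F_0$, the Taylor coefficients of the other component of $\mathbf c$, and the numbers $\gamma_j^{(i)}(\theta_*)$, $P^{(i)}(\theta_*)$ with $j\le2R$ and $i\le J+d$.

Finally, $a_l^{(i)}$ equals $\partial_{p_1}^i\partial_{p_2}^lc_*$ plus terms with fewer differentiations of $c_*$ in $p_1$. Adjoin the Taylor coefficients of $c_*$ having more than $R$ differentiations in $p_2$. As in Corollary 1, the resulting field contains the $(R+1)(J+1)$ independent numbers $\partial_{p_1}^i\partial_{p_2}^lc_*$ with $i\le J$ and $l\le R$. Lemma 8 again gives (15), which is a contradiction. ∎

*Remark 4.* By Remark 1, case (b) applies for every nonzero cross-flow drag coefficient. Since residual sets are dense, the currents that destroy flatness can be arbitrarily weak on any compact region, together with any finite number of their derivatives. In such a current, no PCT or other invertible transformation of the state, the inputs and finitely many of their derivatives puts the whole of (1) in strict-feedback form with invertible gains. Designs that leave internal dynamics, or that treat the current as a disturbance, are not excluded.

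## VI. CONCLUSION

This paper showed that, for input fields with generic brackets, two-input control-affine systems are generically flat with three states and generically non-flat with four or more. In the four-state case, a parametrization of any order forces an algebraic differential equation on one component of the drift. This gave an explicit non-flat system, and it showed that a vessel with quasi-steady sway and cross-flow drag loses flatness in a generic smooth current.

Polynomial coefficients always satisfy algebraic differential equations, so the polynomial examples of [13], and hence the full conjecture made there, are not decided by these results. The effect of currents on vessel models with sway transients also remains to be studied.

## REFERENCES

[1] J. H. Li, "PCT-based trajectory tracking for underactuated marine vessels," arXiv:2604.04537, 2026.

[2] J. H. Li, "Path tracking of underactuated ships with general form of dynamics," *Int. J. Control*, vol. 89, pp. 506–517, 2016.

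[3] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620, 2026.

[4] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, "Flatness and defect of non-linear systems: Introductory theory and examples," *Int. J. Control*, vol. 61, pp. 1327–1361, 1995.

[5] T. J. Klotz and P. J. Vassiliou, "Flatness of the generic under-actuated 6-degrees-of-freedom unmanned surface vessel," arXiv:2609.05785, 2026.

[6] B. Charlet, J. Lévine, and R. Marino, "On dynamic feedback linearization," *Systems & Control Letters*, vol. 13, pp. 143–151, 1989.

[7] P. Martin and P. Rouchon, "Feedback linearization and driftless systems," *Math. Control Signals Systems*, vol. 7, pp. 235–254, 1994.

[8] W. M. Sluis, "A necessary condition for dynamic feedback linearization," *Systems & Control Letters*, vol. 21, pp. 277–283, 1993.

[9] P. Rouchon, "Necessary condition and genericity of dynamic feedback linearization," *J. Math. Systems, Estimation, and Control*, vol. 4, no. 2, 1994.

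[10] J.-B. Pomet, "On dynamic feedback linearization of four-dimensional affine control systems with two inputs," *ESAIM Control Optim. Calc. Var.*, vol. 2, pp. 151–230, 1997.

[11] C. Gstöttner, B. Kolar, and M. Schöberl, "Necessary and sufficient conditions for the linearisability of two-input systems by a two-dimensional endogenous dynamic feedback," *Int. J. Control*, vol. 96, pp. 800–821, 2023.

[12] G. Hartl, C. Gstöttner, and M. Schöberl, "On the linearization of flat multi-input systems via prolongations," arXiv:2602.17562, 2026.

[13] D. Avanessoff and J.-B. Pomet, "Flatness and Monge parameterization of two-input systems, control-affine with 4 states or general with 3 states," *ESAIM Control Optim. Calc. Var.*, vol. 13, pp. 237–264, 2007.

[14] D. Hilbert, "Über den Begriff der Klasse von Differentialgleichungen," *Math. Ann.*, vol. 73, pp. 95–108, 1912.

[15] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, vol. 8, pp. 241–298, 1920.

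[16] R. L. Bryant, S. S. Chern, R. B. Gardner, H. L. Goldschmidt, and P. A. Griffiths, *Exterior Differential Systems*. Springer, New York, 1991.

[17] O. Hölder, "Über die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen," *Math. Ann.*, vol. 28, pp. 1–13, 1887.
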